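# De novo discovery of overlapping driver pathways under bounded pairwise co-occurrence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Driver pathways in cancer are commonly sought as sets of genes whose mutations cover most patients and are nearly exclusive. The search is NP-hard, and the known recovery guarantees assume a generative model. We give guarantees from a condition that can be checked on the mutation matrix itself: no two sufficiently frequent genes co-occur more than a constant factor above chance. Under this condition, with $n$ genes, a set of at most $k$ genes can be found in time $n^{O(\log k)}$ (times a polynomial in the number of patients) whose Dendrix weight is within any fixed additive error of the optimum of a quadratic version of that weight. The two weights agree on every set in which no patient has three mutations. If all gene frequencies are $\Omega(1/k)$, the same time suffices to list exactly all strict local optima of the quadratic weight with a fixed margin, however they overlap. The exponent $\log k$ is essentially optimal. There can be $n^{\Omega(\log k)}$ such optima. When at most one gene per locus may be chosen, approximating either weight requires time $n^{(\log k)^{1-o(1)}}$ under the randomized Exponential Time Hypothesis.

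---

The mutations that drive a cancer are spread over the genes of a few pathways, and one mutation per pathway often suffices. Vandin et al. (2012) turned this observation into Dendrix, which searches for gene sets of high coverage and high exclusivity. The obstacle they faced is the roughly $n^k$ candidate sets. They proved the search NP-hard, and showed that a greedy algorithm succeeds if there is one pathway and all other genes mutate independently. To dispense with independence they proposed a Markov chain, whose proved rapid mixing, for some positive value of its parameter, does not imply that it finds a good set. They left the identification of pathways with genes in common as an open problem.

Later methods use integer programming or sampling and can report several pathways (Zhao et al. 2012; Leiserson et al. 2013, 2015), but have no useful worst-case time bounds. Later theory treats specific generative models and sample complexity (Vandin et al. 2011, 2016). Independence is a poor assumption, since differences between tumors alone create widespread co-occurrence (Canisius et al. 2016). Yet some assumption is needed, because coverage problems are hard even to approximate (Feige 1998).

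Here we assume only an upper bound on how often *pairs* of genes co-occur, and determine how far coverage and exclusivity then reduce the search. The exponent $k$ drops to $\log k$, and in general it drops essentially no further. For quadratic problems with bounded coefficients, the established sampling technique gives the exponent $O(\log n)$ (Lipton et al. 2003; Balcan et al. 2013; Barman 2015). That does not improve on exhaustive search when $k\le\log n$, the usual situation in cancer genomics.

The problem is also related to sparse approximation. For frequencies near $1/k$, our condition says that the columns have coherence $O(1/k)$, with an arbitrary constant. Classical greedy guarantees need a small constant (Tropp 2004), and coherence $k^{-1+\epsilon}$ is hard under the Unique Games Conjecture (Çivril 2017).

Our main tool adapts the sifting and positivity arguments of Kelley and Meka (2023), developed for matrices by Kelley et al. (2024) and Abboud et al. (2024). Bounded co-occurrence limits their iteration to a constant number of rounds. We combine the resulting decomposition with multiplicative weights (Arora et al. 2012).

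## Results

Let $A$ be a binary mutation matrix with $m$ patients and $n\ge2$ genes. Write $a_g$ for the column of gene $g$ and $\mathbb E$ for the average over patients. Put

$$p_g=\mathbb E\,a_g,\qquad p_{gh}=\mathbb E\,a_ga_h,\qquad X_M=\sum_{g\in M}a_g,\qquad p(M)=\sum_{g\in M}p_g .$$

The Dendrix weight, divided by $m$, and its quadratic version are

$$W(M)=1-\mathbb E|X_M-1|,\qquad W_2(M)=1-\mathbb E(X_M-1)^2=p(M)-\sum_{g\ne h\in M}p_{gh},$$

where the last sum is over ordered pairs. They satisfy

$$W(M)-W_2(M)=\mathbb E[(X_M-1)(X_M-2);\,X_M\ge3]\ \ge0. \tag{1}$$

Call distinct genes **$K$-linked** if $p_{gh}>Kp_gp_h$. Copy-number aberrations link neighboring genes, so we allow a partition of the genes into **loci**. A set is **admissible** if it has at most $k$ genes and at most one from each locus. With singleton loci, only the size constraint remains.

### Finding a pathway

Fix $K$ and $\varepsilon$. Suppose that, among genes of frequency at least $\varepsilon/2k$, each gene is $K$-linked to fewer than $b$ others, all in its own locus. Then in time $m^{O(1)}n^{O(\log(2kb))}$ we find an admissible $\hat M$ with $W(\hat M)\ge\max W_2-\varepsilon$ (Theorem 2). In particular, its Dendrix weight is at least that of every admissible set with no triply mutated patient, less $\varepsilon$.

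Many sources of dependence create no linked pairs at the population level:

- Suppose the population consists of hidden subtypes, each of prevalence at least $1/K$, and no pair is positively correlated within a subtype. Every gene's frequency in a subtype is at most $Kp_g$, so $p_{gh}\le Kp_gp_h$.
- The same bound holds if genes mutate independently given a patient-specific rate multiplier $T$ with $\mathbb ET^2\le K(\mathbb ET)^2$.

Nothing is assumed about three or more genes.

### Finding all pathways

Let $c_M(h)=\sum_{g\in M\setminus\{h\}}p_{gh}/p_h$. This is the mean number of other mutations in $M$ among patients with $h$ mutated. Including $h$ changes $W_2$ by $p_h(1-2c_M(h))$. Call $M$ **$\gamma$-stable** if

$$c_M(h)\le\tfrac12-\gamma\ \text{ for } h\in M,\qquad c_M(h)\ge\tfrac12+\gamma\ \text{ for } h\notin M .$$

Thus stable sets are the local optima of $W_2$ with a margin. A perfectly exclusive set that covers every patient is $\frac12$-stable.

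If all frequencies are at least $1/\lambda$ and no pair is $K$-linked, we list all $\gamma$-stable sets in time $m^{O(1)}n^{O(\log\lambda)}$ (Theorem 3). Their number, sizes and overlaps are unrestricted. For a population satisfying these conditions, $O(\lambda^2\log n)$ patients suffice (Corollary 1). This solves the overlapping-pathway problem under bounded co-occurrence.

### The logarithmic exponent is needed

A construction from finite quadratic spaces has $n^{\Omega(\log k)}$ stable sets, although all frequencies are about $1/k$ and no pair is 2-linked (Theorem 4). With the locus constraint, the same geometry makes even one good set hard to find (Theorem 1).

## Discussion

Under bounded pairwise co-occurrence, the complexity of finding and listing pathways is governed by the logarithm of the pathway size. Four limitations should be stated.

First, the constants in the exponent are large polynomials in $K$ and the inverse accuracy or margin. The algorithm is not yet a practical replacement for existing software.

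Second, we compete with the optimum of $W_2$. Whether pairwise bounds suffice to approximate the optimum of $W$ in general remains open. A bound on triples connects the two near the maximum. Suppose $W(M)\ge1-\eta$ with $\eta\le 1$, and distinct triples in $M$ co-occur at most $K'$ times as often as chance. Then $p(M)\le2$, and Cauchy–Schwarz bounds (1) by

$$\sqrt{\eta\,\mathbb E[X_M(X_M-1)(X_M-2)]}\le\sqrt{8K'\eta}.$$

Third, the hardness of finding one set uses the locus constraint. The lower bound for listing does not.

Fourth, both lower bounds have $n\le k^2$. They do not exclude a running time of $k^{O(\log k)}(mn)^{O(1)}$.

## Methods

Proofs are in the Supplemental Material. Implicit constants depend on the fixed parameters $K,\varepsilon,\gamma,\delta,\eta$.

### Complexity of the problem

The randomized Exponential Time Hypothesis (ETH) says that 3SAT with $\ell$ clauses has no bounded-error algorithm running in time $2^{o(\ell)}$ (see Impagliazzo et al. 2001).

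**Theorem 1.** *Fix $\theta\in(0,1)$ and $0<\eta<10^{-5}$. Under randomized ETH, no algorithm running in time $m^{O(1)}n^{O((\log k)^{1-\theta})}$ distinguishes the following cases:*

1. *some admissible $M$ has $W_2(M)\ge1-\eta$;*
2. *every admissible $M$ has $W(M)<1-10^{-5}$.*

*This holds even if all frequencies are at least $1/2k$ and no pair is $(1+\eta)$-linked.*

Since $W\ge W_2$, the gap applies to both weights.

### An algorithm for bounded co-occurrence

**Theorem 2.** *Fix $K\ge1$ and $\varepsilon\in(0,1)$. Suppose that, among the genes with $p_g\ge\varepsilon/2k$, each is $K$-linked to fewer than $b$ others, all in its own locus. A deterministic algorithm running in time $m^{O(1)}n^{O(\log(2kb))}$ returns an admissible $\hat M$ with*

$$W(\hat M)\ \ge\ W_2(\hat M)\ \ge\ \max_{M\text{ admissible}}W_2(M)-\varepsilon .$$

To describe the algorithm, take integers $K\ge1$, $\lambda\ge2$ and $1/\delta\ge1$. Assume that every $p_g\ge1/\lambda$ and that every gene is $K$-linked to fewer than $\lambda$ others. Define $R_{gh}=p_{gh}/(p_gp_h)$ for distinct unlinked genes, and $R_{gh}=0$ otherwise. Then $0\le R_{gh}\le K$.

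Given a positive probability vector $y$ on the genes, rank them $1,\dots,n$ by decreasing $y_g$. For a constant $C$, the **level** of $g$ is

$$t(g)=\lfloor C^{-1}\log_\lambda \operatorname{rank}(g)\rfloor .$$

Let $U_t$ be the set of genes of level at least $t$. Then $y_g\le\lambda^{-Ct}$ on $U_t$, and fewer than $\lambda^{C(t+1)}$ genes have level at most $t$.

**Lemma 1.** *There is an integer $C=C(K,\delta)$ such that, for every positive rational $y$, one can compute in polynomial time a positive semidefinite matrix $L$ with $|L_{gh}|\le(K+2)^2$ and*

$$\sum_{g,h\in U_t}y_gy_h(R_{gh}-L_{gh})^{2t}\le\delta^{2t}\qquad\text{for all }t\ge1. \tag{2}$$

The positive semidefinite part is convex and will require no expensive guessing. The remainder is exponentially sparse at high levels. Guessing a gene of level $t$ therefore costs $O(t\log\lambda)$ bits but can reveal $\Omega(t)$ bits about the pathway.

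For $\mu>0$, let $P_\mu$ be the polytope of probability vectors $z$ for which $x_g=\mu z_g/p_g$ has sum at most $1$ on each locus and at most $k$ in total. Put

$$H=4(K+2)^2,\qquad \beta=\delta/(3H),\qquad t_0=2/\beta .$$

**Search($\mu$).** If $P_\mu$ is nonempty, start from the uniform $y$ and explore all sequences of moves of total cost at most $2\beta^{-2}\ln n$. At each $y$ reached, do the following.

1. By linear programming, find and record a point $z\in P_\mu$ nearest to $y$ in $\ell_1$. Also find a dual vector $\chi_0\in[-1,1]^n$ with $\chi_0\cdot(z'-y)\ge\|z-y\|_1$ for all $z'\in P_\mu$.
2. Compute $L$ from Lemma 1 and put $S=R-L$. Let $s_g(h)$ equal $2S_{gh}$ if $h$ is ranked after $g$, $S_{gg}$ if $h=g$, and $0$ otherwise.
3. For $t(g)\ge t_0$, let $T_g=\{h\in U_{t(g)}:|S_{gh}|>2\delta\}$. Call such a gene **bad** if $y(T_g)>2^{-t(g)}$, and **good** otherwise.
4. A **small move**, of cost $1$, multiplies $y$ by $1+\beta$ on a set $T$ and renormalizes. The allowed sets are the set of bad genes, the sets $\{\chi\ge j\delta\}$ for integers $|j|\le H/\delta$, and their complements. Here $\chi$ is one of the **tests** $\chi_0$, $Ry$, or $s_g$ with $t(g)<t_0$.
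5. A **large move**, of cost $t(g)$, multiplies $y$ by $2^{t(g)}$ on $T_g$ for a good gene $g$ and renormalizes.

**Lemma 2.** *Search($\mu$) takes time $m^{O(1)}n^{O(\log\lambda)}$. Let $M$ be a nonempty admissible set with $p(M)=\mu$, and let $\pi_g=p_g/\mu$ on $M$ and $\pi_g=0$ elsewhere. Some recorded $z$ satisfies, with $D=\pi-z$,*

$$|D^\top Rz|\le8K\delta,\qquad D^\top RD\ge-28K\delta. \tag{3}$$

We run Search($\mu$) for $\mu=1/m,2/m,\dots,2$ and round the recorded vectors.

### Multiple and overlapping sets

**Theorem 3.** *Fix $K\ge1$ and $\gamma,\varepsilon\in(0,\frac12]$. Suppose all $p_g\ge1/\lambda$, where $\lambda\ge2$, and no pair is $K$-linked. In deterministic time $m^{O(1)}n^{O(\log\lambda)}$ one can compute:*

1. *all $\gamma$-stable sets;*
2. *a list that contains, for every $M$ with $W_2(M)>0$, a set $M'$ with $p(M\triangle M')\le16(1-W_2(M))+\varepsilon$.*

**Corollary 1.** *Let patients be drawn independently from a population whose probabilities $p_g,p_{gh}$ satisfy the hypotheses of Theorem 3. With $m\ge C(K,\gamma)\lambda^2\ln(n/\alpha)$ patients, the algorithm lists, with probability at least $1-\alpha$, every $\gamma$-stable set of the population, and lists only sets that are $\gamma/4$-stable in the population.*

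**Theorem 4.** *For all large $c$ and $k=5^c$, there is a matrix with $n\le k^2$, $m=k^9$, all $p_g\ge1/2k$ and no 2-linked pair, which has at least $n^{(c-1)/4}$ sets of size $k$ that are $\frac14$-stable.*

## Supplemental Material

### A. Proof of Lemma 1

Use the inner product $\langle f,f'\rangle=\mathbb E ff'$. Put $f_g=a_g/p_g$, $G_{gh}=\langle f_g,f_h\rangle$ and $\kappa=K+1$. Then $0\le f_g\le\lambda$, $\mathbb Ef_g=1$ and $0\le G_{gh}\le\lambda$. The matrices $G$ and $R$ differ in at most $\lambda$ entries per row.

For a distribution $\nu$ on genes, write

$$f_\nu=\sum_g\nu_gf_g,\qquad \sigma(\nu)=\|f_\nu\|^2,\qquad m_r(\nu)=\sum_{g,h}\nu_g\nu_hG_{gh}^r .$$

Call $\nu$ **diffuse** if $\max\nu\le\lambda^{-2}$. For diffuse $\nu$ and every $g$,

$$0\le\langle f_g,f_\nu\rangle\le\kappa,\qquad 1\le\sigma(\nu)\le\kappa. \tag{4}$$

The lower bound on $\sigma$ follows from $\mathbb Ef_\nu=1$ and holds for all $\nu$.

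**Lemma 3 (sifting).** *Let $r\ge2$ be an integer and $0<\tau\le1$. If $m_r(\nu)\ge(\sigma(\nu)+2\tau)^r$, there is a distribution $\nu'\le\lambda^r\tau^{-1}\nu$ with $\sigma(\nu')\ge\sigma(\nu)+\tau$.*

*Proof.* Write $\sigma=\sigma(\nu)$. Hölder's inequality gives $m_r/m_{r-1}\ge m_r^{1/r}\ge\sigma+2\tau$, and Jensen's gives $m_{r-1}\ge1$.

Choose independent patients $i_1,\dots,i_{r-1}$, and set $\tilde\nu_g=\nu_g\prod_jf_g(i_j)$. The expectation of

$$\sum_{g,h}\tilde\nu_g\tilde\nu_h(G_{gh}-\sigma-\tau)$$

is $m_r-(\sigma+\tau)m_{r-1}\ge\tau$. Fix an outcome for which this sum is at least $\tau$. Let $Z=\sum_g\tilde\nu_g>0$ and $\nu'=\tilde\nu/Z$. Then $Z^2(\sigma(\nu')-\sigma-\tau)\ge\tau$, which gives the increment. As $\sigma(\nu')\le\lambda$, it also gives $Z\ge\tau/\lambda$. Finally, $\tilde\nu\le\lambda^{r-1}\nu$. ∎

**Lemma 4.** *For $\rho\in(0,1)$ there is $C_1=C_1(K,\rho)$ with the following property. If $t\ge1$ is an integer and $\max\nu\le\lambda^{-C_1t}$, there are a distribution $\nu^*$ supported within the support of $\nu$, and vectors $\phi_g$ with $\|\phi_g\|\le\kappa$, such that $e_g=f_g-\phi_g$ satisfies*

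$$\sum_{g,h}\nu^*_g\nu^*_h\langle e_g,e_h\rangle^{2t}\le\rho^{4t}.$$

*Proof.* Let $d=\lceil8\kappa/\rho^2\rceil$, $\tau=1/d$, $r=2dt$ and $C_1=3\kappa d^2+2$. Apply Lemma 3 for as long as possible.

Each application multiplies $\max\nu$ by at most $d\lambda^{2dt}\le\lambda^{3dt}$. The distribution therefore stays diffuse through $\kappa d$ applications. That many would give $\sigma>\kappa$, contradicting (4). So we stop at a diffuse distribution, again called $\nu$, with

$$m_r\le(\sigma+2\tau)^r\le\sigma^r\exp(4t).$$

Let $\xi=f_\nu/\sqrt\sigma$, $\alpha_g=\langle f_g,\xi\rangle\in[0,\kappa]$ and $\phi_g=\alpha_g\xi$. Then $G_{gh}=\alpha_g\alpha_h+\langle e_g,e_h\rangle$, and

$$m_r=\sum_{j=0}^r\binom rj\Big\|\sum_g\nu_g\alpha_g^{r-j}e_g^{\otimes j}\Big\|^2 .$$

All terms are nonnegative. Keep only $j=2t$, and note that $\binom r{2t}\ge d^{2t}$.

Define $\nu^*_g\propto\nu_g\alpha_g^{r-2t}$. Since $\sum_g\nu_g\alpha_g=\sqrt\sigma$, Jensen's inequality shows that the normalizing constant is at least $\sigma^{(r-2t)/2}$. The sum in the lemma is therefore at most

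$$\frac{\sigma^r\exp(4t)}{d^{2t}\sigma^{r-2t}}\le\Big(\frac{8\kappa}d\Big)^{2t}\le\rho^{4t}.\qquad∎$$

*Proof of Lemma 1.* Take $\rho=\delta/(18\kappa)$ and an integer $C\ge C_1+1+\log_2\rho^{-2}$.

*Splitting into pieces.* For each $s\ge1$, start with the restriction of $y$ to level exactly $s$. While the remaining mass exceeds $(\rho^2/\lambda)^s$, its normalization has maximum at most $\lambda^{-C_1s}$. Apply Lemma 4 with $t=s$, and subtract the largest multiple of $\nu^*$ that leaves a nonnegative measure. This multiple is a *piece*, and it carries the vectors $\phi_g,e_g$ of Lemma 4.

Each step shrinks the support, so the process ends. The final remainder is one more piece, with $\phi_g=0$ and $e_g=f_g$.

*Moment bounds.* Fix $t\ge1$. The pieces of levels $s\ge t$ define a measure $w$ on pairs (gene, piece), whose gene marginal is $y$ restricted to $U_t$. For a vector-valued function $v$ on these pairs, put $\mathcal T(v)=\int v^{\otimes2t}\,dw$. Then

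$$\iint\langle v,v'\rangle^{2t}\,dw\,dw=\langle\mathcal T(v),\mathcal T(v')\rangle\le\|\mathcal T(v)\|\,\|\mathcal T(v')\|, \tag{5}$$

where $v$ and $v'$ are evaluated at the two independent arguments.

Clearly $\|\mathcal T(\phi)\|\le\kappa^{2t}$. By monotonicity of moments, a piece from Lemma 4 contributes at most $\rho^{2t}$ times its mass to $\|\mathcal T(e)\|$. The remainder at level $s$ contributes at most $(\rho^2/\lambda)^s\lambda^t\le\rho^{2t}2^{t-s}$. Hence

$$\|\mathcal T(e)\|\le3\rho^{2t}\le(2\rho)^{2t}.$$

Now

$$G-\langle\phi,\phi'\rangle=\langle e,e'\rangle+\langle e,\phi'\rangle+\langle\phi,e'\rangle .$$

By (5), this function has $L^{2t}(w\otimes w)$ norm at most $4\rho^2+4\kappa\rho\le8\kappa\rho$.

Let $\bar\phi_g$ be the average of $\phi$ over the pieces, conditional on the gene $g$, with $\bar\phi_g=0$ at level $0$. Put $L^0_{gh}=\langle\bar\phi_g,\bar\phi_h\rangle$. This matrix is positive semidefinite, has entries bounded by $\kappa^2$, and does not depend on $t$. By Jensen's inequality, $G-L^0$ has $L^{2t}(y\otimes y)$ norm at most $8\kappa\rho$ on $U_t\times U_t$. Also

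$$\sum_{g,h\in U_t}y_gy_h(G_{gh}-R_{gh})^{2t}\le\lambda^{2t+1-Ct}\le\rho^{2t}.$$

Thus $L^0$ satisfies (2) with $9\kappa\rho=\delta/2$ in place of $\delta$.

*Computation.* The symmetric matrices satisfying the lemma form a bounded convex set. It has a polynomial-time separation oracle, because only $t\le\log_2n$ matters. It contains the Frobenius ball of radius $\delta/4$ about $L^0+(\delta/4)I$. The ellipsoid method therefore finds a rational point of it in polynomial time (Grötschel et al. 1988). ∎

### B. Analysis of the search

**Proof of Lemma 2.**

*Running time.* For a constant $C'$, each node has at most $\lambda^{C't}$ moves of cost $t$. An integer $j$ has at most $2^j$ compositions, so at most $(2\lambda^{C'})^j$ sequences have total cost $j$. Since $j=O(\log n)$, there are $n^{O(\log\lambda)}$ nodes. The entries of $y$ have $O(\log n)$ bits, and each node takes polynomial time.

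*Progress.* Write $\Delta=\pi-y$. Call a small move on $T$ *useful* if $\Delta(T)\ge\beta$. Call a large move *useful* if $\pi(T_g)\ge\beta$. Consider the relative entropy $\sum_g\pi_g\ln(\pi_g/y_g)$.

A useful small move lowers it by

$$\pi(T)\ln(1+\beta)-\ln(1+\beta y(T))\ \ge\ \beta\Delta(T)-\beta^2/2\ \ge\ \beta^2/2 .$$

For a large move of cost $t$, the normalizing constant is at most $2$. As $t\ge2/\beta$, a useful one lowers the relative entropy by at least $(\beta t-1)\ln2\ge\beta^2t/2$.

The relative entropy starts at no more than $\ln n$ and is never negative. Any sequence of useful moves therefore stays within the budget. So the search reaches a node with no useful move. Fix that node.

*Tests.* Every test $\chi$ has $|\chi|\le H$, and each of its threshold sets has $|\Delta(T)|<\beta$. Round $\chi$ down to a multiple of $\delta$. The result is a constant plus $\delta$ times a sum of $2H/\delta$ threshold indicators. Hence

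$$|\Delta\cdot\chi|\le\delta+2H\beta\le2\delta .$$

Since $\pi\in P_\mu$, the tests $\chi_0$ and $Ry$ give

$$\|z-y\|_1\le2\delta,\qquad|\Delta^\top Ry|\le2\delta. \tag{6}$$

*The quadratic term.* We have $\Delta^\top S\Delta=\sum_g\Delta_g\,(\Delta\cdot s_g)$ and $|s_g|\le H$. There are three kinds of gene.

- If $t(g)<t_0$, then $s_g$ is a test, so $|\Delta\cdot s_g|\le2\delta$.
- If $g$ is good, then $\pi(T_g)<\beta$ and $y(T_g)\le2^{-t_0}\le\beta$. Outside $T_g$ we have $|s_g|\le4\delta$. Thus $|\Delta\cdot s_g|\le8\delta+2H\beta\le9\delta$.
- By (2) and Markov's inequality, $\sum_{t(g)=t}y_g\,y(T_g)\le4^{-t}$. The bad genes of level $t$ therefore have $y$-mass at most $2^{-t}$. All bad genes together have $y$-mass at most $2^{1-t_0}\le\beta$, and hence $\pi$-mass at most $2\beta$. They contribute at most $3\beta\cdot2H=2\delta$ in absolute value.

Since $\|\Delta\|_1\le2$, we get $|\Delta^\top S\Delta|\le20\delta$. As $L$ is positive semidefinite, $\Delta^\top R\Delta\ge-20\delta$.

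By (6), replacing $y$ with $z$ changes $\Delta^\top R\Delta$ by at most $8K\delta$ and $\Delta^\top Ry$ by at most $6K\delta$. This proves (3). ∎

**Proof of Theorem 2.** Round $K$ up to an integer, and delete the genes with $p_g<\varepsilon/2k$. This lowers the optimum of $W_2$ by at most $\varepsilon/2$. Take $\lambda=\lceil\max(2k/\varepsilon,b)\rceil$ and $\delta\le\varepsilon/(352K)$.

Let $M$ be optimal among the remaining genes. We keep the empty set as a candidate, so we may assume $M\ne\emptyset$. With $\mu=p(M)$, we have $0\le W_2(M)\le1-(\mu-1)^2$, so $\mu\le2$.

Define the multilinear function

$$F(x)=\sum_gp_gx_g-\sum_{g,h}p_gp_hR_{gh}x_gx_h .$$

It equals $W_2$ on indicators of admissible sets, because these contain no linked pair. Take $z$ from Lemma 2 and $x_g=\mu z_g/p_g$. By (3),

$$F(x)-W_2(M)=\mu^2(2D^\top Rz+D^\top RD)\ge-176K\delta\ge-\varepsilon/2. \tag{7}$$

It remains to apply pipage rounding (Ageev and Sviridenko 2004). Since $R$ is nonnegative with zero diagonal, $F$ is convex along any transfer of mass between two coordinates. One of the two extreme transfers therefore does not decrease $F$.

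Transfer within loci until each has at most one positive coordinate. Then transfer between fractional coordinates until at most one is left. The function $F$ is linear in that coordinate, and both of its roundings are admissible. Choose the better one.

We round every recorded vector in this way and return the candidate with the largest $W_2$. ∎

**Proof of Theorem 3.** Round $K$ and $\lambda$ up to integers, and use singleton loci with $k=n$.

*Part 1.* Let $M$ be $\gamma$-stable, so $M\ne\emptyset$, and put $\mu=p(M)$. Then

$$\mu^2\le\mathbb EX_M^2=\mu+\sum_{h\in M}p_hc_M(h)\le3\mu/2,$$

so $\mu\le3/2$. Take $z$ from Lemma 2.

We have $c_M=\mu R\pi$. Moreover $D_h\ge0$ on $M$, $D_h\le0$ off $M$, and $\sum_hD_h=0$. Stability and (3) give

$$-72K\delta\le\mu D^\top R\pi=\sum_hD_h\big(c_M(h)-\tfrac12\big)\le-\gamma\|D\|_1 .$$

Therefore $\|\mu Rz-c_M\|_\infty\le144K^2\delta/\gamma$, which is less than $\gamma$ for small $\delta$. It follows that

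$$M=\{h:\mu(Rz)_h<\tfrac12\}.$$

We form this set for every recorded $z$ and keep those that are $\gamma$-stable.

*Part 2.* Let $W_2(M)=1-\eta>0$, so that $0<\mu\le2$. Take $x$ as in (7) and put $X_x=\sum_gx_ga_g$. Since $x_g^2\le x_g$,

$$\|X_x-1\|^2\le1-F(x)\le\eta+176K\delta .$$

Expanding $\|X_M-X_x\|^2$ and using (3),

$$\sum_gp_g(\mathbf 1_M(g)-x_g)^2=\|X_M-X_x\|^2-\mu^2D^\top RD\le4\eta+464K\delta .$$

So $M'=\{g:x_g\ge\frac12\}$ has $p(M\triangle M')\le16\eta+1856K\delta$. Take $\delta$ small enough. ∎

**Proof of Corollary 1.** Let $\theta=\gamma/(32K)$, and let hats denote sample quantities. Bernstein's inequality and a union bound give, with the stated probability,

$$|\hat p_g-p_g|\le\theta p_g,\qquad|\hat p_{gh}-p_{gh}|\le\theta p_gp_h$$

for all distinct $g,h$. The sample then satisfies Theorem 3 with parameters $2K$ and $2\lambda$.

A set that is stable in either the sample or the population has $p(M)\le2$, by the bound in Part 1 above. For such a set,

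$$|\hat c_M-c_M|\le\frac{2\theta+2K\theta}{1-\theta}\le\gamma/4 .$$

List the $\gamma/2$-stable sets of the sample. ∎

### C. A geometric mutation matrix

Notation in Sections C and D is local. Let $q\ge5$ be a fixed prime, $\mathbb F=\mathbb F_q$ and $k=q^c$, with $c$ large. Equip $\mathbb F^c\times\mathbb F^c$ with the quadratic form $N(x,x')=x\cdot x'$ and its polar form

$$[g,h]=N(g+h)-N(g)-N(h).$$

Genes will be points of the cone $\mathcal C=\{N=0\}$. On the cone, $N(g-h)=-[g,h]$.

We use two standard facts. By Witt's theorem, every isometry between subspaces extends to the whole space (Taylor 1992). A nondegenerate quadratic form in $2c-1$ variables takes each value on at least $q^{2c-2}-q^{c-1}$ nonzero vectors (Lidl and Niederreiter 1997, Theorem 6.27).

**Lemma 5.** *In randomized time $k^{O(1)}$ one can construct a matrix with gene set $\mathcal C$ and $k^9$ patients that, with probability $1-o(1)$, satisfies the following for all distinct genes $g,h,l$:*

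1. *$p_g=(1+o(1))/k$;*
2. *if $[g,h]=0$, then $p_{gh}\le(1/q+o(1))/k^2$;*
3. *if $[g,h]\ne0$, then $p_{gh}=(1+1/q+o(1))/k^2$ and $\mathbb E\,a_ga_ha_l\le5/k^3$.*

*The errors are uniform over genes.*

*Proof.* Let $V_0$ consist of the vectors with $x'=0$ and $x_1=x_2=0$. For a nonsquare $\vartheta$, let $E$ be the plane on which $(x_1,x_2,x_1',x_2')=(s,t,s,-\vartheta t)$ and all other coordinates vanish. On $E$, the form $s^2-\vartheta t^2$ vanishes only at $0$ and takes each nonzero value $q+1$ times. The subspace $P=V_0\oplus E$ has $k$ points.

A random patient is the affine subspace $v_0+\psi(P)$, where $v_0$ is a uniform vector and $\psi$ is a uniform isometry. Its mutated genes are the points of $\mathcal C$ that it contains. Each gene is mutated with probability $1/k$.

*Pairs.* Given that $g$ is mutated, $h$ is mutated exactly when $\psi^{-1}(h-g)\in P$. By Witt's theorem, this vector is uniform among the nonzero vectors with the same value of $N$. The counts are:

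| Value of $N$ | Nonzero vectors in $P$ | Nonzero vectors in all |
|---|---|---|
| zero | $q^{c-2}-1$ | $(k-1)(q^{c-1}+1)$ |
| a given nonzero value | $(q+1)q^{c-2}$ | $(k-1)q^{c-1}$ |

So the pair probability is at most $1/(qk^2)$ if $[g,h]=0$. Otherwise it equals $(1+1/q)/(k(k-1))$.

*Triples.* Suppose $[g,h]\ne0$. The line through $g$ and $h$ meets $\mathcal C$ only in those two points, so $l-g$ is linearly independent of $h-g$.

Condition on $v=\psi^{-1}(h-g)\in P$. By Witt's theorem, the component of $\psi^{-1}(l-g)$ in $v^\perp$ is uniform among the nonzero vectors there with a prescribed value of $N$. There are at least $q^{2c-2}-q^{c-1}$ of these. The space $P\cap v^\perp$ is the sum of $V_0$ and a line of $E$, so it contains at most $2q^{c-2}$ of them. The conditional probability that $l$ is mutated is thus at most $2.5/k$, and the triple probability is at most $4/k^3$.

*Sampling.* Draw $k^9$ independent patients. By Hoeffding's inequality, all frequencies of one, two or three genes are within $k^{-4}$ of their expectations with probability $1-o(1)$. To sample $\psi(P)$, choose the images of a basis successively, each uniformly among the linearly independent vectors with the required inner products. Enumerating these vectors takes time $k^{O(1)}$. ∎

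In particular, a $c$-dimensional subspace $\Lambda\subseteq\mathcal C$ has

$$W_2(\Lambda)\ge1-1/q-o(1). \tag{8}$$

**Proof of Theorem 4.** Take $q=5$. For each alternating $c\times c$ matrix $B$, let $\Lambda=\{(x,Bx)\}\subseteq\mathcal C$. There are $k^{(c-1)/2}\ge n^{(c-1)/4}$ such sets.

For $h\in\Lambda$, Lemma 5 gives $c_\Lambda(h)\le1/5+o(1)$. Since $\Lambda=\Lambda^\perp$, a gene $h\notin\Lambda$ is nonorthogonal to $4k/5$ members of $\Lambda$. Hence $c_\Lambda(h)\ge4/5$ for large $c$. ∎

**Lemma 6.** *Suppose the conclusions of Lemma 5 hold, $|M|\le k$ and $W(M)\ge1-10^{-5}$. Then some $c$-dimensional subspace contains at least $0.97k$ genes of $M$.*

*Proof.* Write $X=X_M$. From $\mathbb E|X-1|\le10^{-5}$ we get $|M|\ge0.999k$.

Let $\zeta k^2$ be the number of ordered nonorthogonal pairs in $M$, and let $Z$ count those mutated in a given patient. Lemma 5 gives $\mathbb EZ\ge\zeta$ and $\mathbb E[Z(X-2)]\le5\zeta$. Therefore $\mathbb E[Z;X\ge12]\le\zeta/2$. When $X\le11$, we have $Z\le X(X-1)\le11|X-1|$. It follows that $\zeta\le22\cdot10^{-5}$.

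Let $\mathcal A$ consist of $0$ and the genes of $M$ that are nonorthogonal to at most $k/100$ members of $M$. It contains at least $0.999k-100\zeta k\ge0.97k$ genes of $M$. Each $v\in\mathcal A\pm\mathcal A$ is nonorthogonal to at most $k/50$ members of $M$, so

$$\Big|\sum_{g\in M}\exp(2\pi i[v,g]/q)\Big|\ge0.95k .$$

By Parseval's identity, the squares of these quantities, summed over all $v$, total $k^2|M|$. Hence $|\mathcal A\pm\mathcal A|\le1.11k<\frac32|\mathcal A|$.

We finish with the argument of Freiman (1973). For $d\in\mathcal A-\mathcal A$, the bound on $\mathcal A+\mathcal A$ gives $|\mathcal A\cap(d+\mathcal A)|>|\mathcal A|/2$. Any two such intersections meet, so $\mathcal A-\mathcal A$ is closed under subtraction. It is therefore a subspace, and it contains $\mathcal A$. Its size is a power of $q$ between $0.97k$ and $1.11k$, so it equals $k$. ∎

### D. Proof of Theorem 1

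We first pack a formula into a few matrix equations. The multiplication gadget is the use of progression-free sets familiar from Coppersmith and Winograd (1990).

**Lemma 7.** *A 3SAT formula with $\ell$ clauses reduces in time polynomial in $\ell$ to a system of equations over $\mathbb F$ with $O(\log^2a)$ unknown matrices. Here $a=\ell^{1/2+o(1)}$, and each unknown has at most $3a$ rows and columns. Each equation has the form*

$$B_0+YB_1+B_2Y'+YB_3Y'=0, \tag{9}$$

*where the $B_i$ are constant and $Y,Y'$ are unknowns, possibly the same.*

*Proof.* Behrend (1946) gives a set $J\subseteq[0,a/2)$ of size $a^{1-o(1)}$ with no nontrivial three-term progression. Choose $a=\ell^{1/2+o(1)}$ and $|J|$ to be powers of two with $a|J|\ge3\ell$.

An *array* is an $a\times a$ matrix, indexed modulo $a$, that is supported on the *cells* $\mathbb Z_a\times J$. An *operation* is a sum or product of two $a\times a$ matrices, which may be constants.

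*Shifts.* Cyclically shifting each row by a prescribed amount takes $O(\log a)$ operations. For each binary digit, apply $Y\mapsto DY\Pi+(I-D)Y$, where the diagonal matrix $D$ selects the rows and the permutation matrix $\Pi$ shifts them. Columns are handled in the same way.

*Entrywise products.* Given arrays $X,Y$, use shifts to form

$$\tilde X_{x,x+y}=X_{x,y},\qquad\tilde Y_{x+y,x+2y}=Y_{x,y}.$$

For $y\in J$, a nonzero term of $(\tilde X\tilde Y)_{x,x+2y}$ requires $y_1,y_2\in J$ with $y_1+y_2=2y$. This forces $y_1=y_2=y$, so the entry equals $X_{x,y}Y_{x,y}$. Shift row $x$ back by $x$. Then multiply on the right by a constant matrix that moves column $2y$ to column $y$ for $y\in J$ and erases the rest. Thus $X\circ Y$ takes $O(\log a)$ operations.

*Permutations.* Label the cells by bit strings, concatenating a row label and a column label. Every permutation of the cells is a product of $O(\log a)$ stages, each swapping selected pairs that differ in one fixed bit (Beneš 1965). Flipping that bit in all cells is one multiplication by a permutation matrix. A stage combines the flipped and unflipped arrays using two entrywise products with constant masks. So any fixed permutation takes $O(\log^2a)$ operations.

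*The formula.* Give each literal occurrence a cell. Require that an unknown $X$ be an array, which is one linear matrix equation. Require also that $X\circ X=X$, and that $X$ be invariant under a permutation cycling the occurrences of each variable. These conditions make $X$ a consistent Boolean assignment.

With constant arrays $E_1,E_2$, form $\Phi=E_1\circ X+E_2$, the indicator of the false occurrences. Let $\tau$ cycle the three occurrences in each clause, and require $\Phi\circ\tau\Phi\circ\tau^2\Phi=0$. The system is solvable exactly when the formula is satisfiable.

*The form (9).* Introduce an unknown for every constant and intermediate result. Constants are fixed by equations of the form (9). Each operation or equality can be written as $Y_1Y_2+Y_3Y_4=Y_5$. For each one, introduce unknowns

$$P=(Y_1\ \ Y_3\ \ Y_5),\qquad P'=\begin{pmatrix}Y_2\\Y_4\\-I\end{pmatrix}.$$

The equations identifying their blocks, and the equation $PP'=0$, all have the form (9). ∎

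We now use the idea of Freivalds (1977), checking matrix equations on vectors, to turn this system into a gene set. Fix a prime $q\ge\max(5,2/\eta)$.

**Construction.** For each unknown $Y$ of size $r\times s$, introduce

- *challenge* coordinates $u_1,u_2\in\mathbb F^s$ and $v_1,v_2\in\mathbb F^r$;
- *answer* coordinates $u_1',u_2'\in\mathbb F^r$ and $v_1',v_2'\in\mathbb F^s$.

The challenges and the answers have the same total dimension $c=\ell^{1/2+o(1)}$. Consider the quadratic forms

$$v_i\cdot u_j'-v_i'\cdot u_j\qquad(i,j\in\{1,2\}) \tag{10}$$

for each unknown, and

$$v_1^\top B_0u_1+v_1'^\top B_1u_1+v_1^\top B_2u_1'+v_1'^\top B_3u_1' \tag{11}$$

for each equation (9). In (11), $v_1,v_1'$ belong to $Y$, and $u_1,u_1'$ belong to $Y'$.

Let $N$ be the sum of all the forms (10) with $i=j$. After relabeling coordinates and changing signs, it is the form of Section C. The genes are the common zeros of (10) and (11), so they lie in $\mathcal C$. Their columns are given by Lemma 5. Two genes share a locus when their challenges agree, and $k=q^c$. For large $c$, all frequencies are at least $1/2k$ and no pair is $(1+\eta)$-linked.

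**Satisfiable formulas.** Given a solution, answer every challenge by $u_j'=Yu_j$ and $v_i'=Y^\top v_i$. The resulting points form a $c$-dimensional subspace of genes with one point in each locus. By (8), this admissible set has $W_2\ge1-\eta$.

**Sets of high weight.** Suppose an admissible $M$ has $W(M)\ge1-10^{-5}$. Lemma 6 gives a $c$-dimensional subspace $\Lambda$ containing at least $0.97k$ of its genes. These genes have distinct challenges, so $\Lambda$ projects onto the challenge space. Thus $\Lambda$ is the graph of a linear map from challenges to answers.

A nonzero quadratic polynomial vanishes on at most a $2/q$ fraction of a vector space, by the Schwartz–Zippel bound. Hence all the forms (10) and (11) vanish identically on $\Lambda$.

Set $u_j=0$ in (10). Comparing coefficients shows that $u_j'$ can depend only on $u_j$ and $v_i$. This holds for both values of $i$, so $u_j'$ depends only on $u_j$. Likewise $v_i'$ depends only on $v_i$. The identities (10) now give a single matrix $Y$ with $u_j'=Yu_j$ and $v_i'=Y^\top v_i$. The identities (11) say that these matrices satisfy (9). So the formula is satisfiable.

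**Running time.** The reduction takes time $k^{O(1)}=2^{\ell^{1/2+o(1)}}$, with $n\le k^2$ and $m=k^9$. An algorithm as in Theorem 1 would decide 3SAT with bounded error in time

$$2^{O(c^{2-\theta})}=2^{\ell^{1-\theta/2+o(1)}},$$

contradicting randomized ETH. ∎
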